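# Broadcast without Polylogarithmic Factors and Faster Approximate Shortest Paths in the HYBRID Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the HYBRID model, the nodes of an $n$-node graph exchange unbounded messages with their neighbors and $O(\log n)$ short messages per round with arbitrary nodes. Chang, Hecht, Leitersdorf, and Schneider (PODC 2024) proved that the *neighborhood quality* $\mathcal{NQ}_k$ of a graph determines the time needed to broadcast $k$ messages, up to polylogarithmic factors. They also derived shortest paths algorithms from this. We improve both parts.

We broadcast $k\le\operatorname{poly}n$ messages deterministically in $O(\mathcal{NQ}_{k/\log n}+\log n/\log\log n)$ rounds. On every graph and for every placement of the messages, $\Omega(\mathcal{NQ}_{k/\log n})$ rounds are necessary. The polylogarithmic competitive ratio thus becomes a constant, apart from the additive term. That term is necessary on all graphs of polylogarithmic degree. It becomes $\operatorname{polylog}n$ if the set of identifiers is unknown.

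For weighted shortest paths from $k$ arbitrary sources, any integer $j\ge2$, and constant $\varepsilon>0$, we obtain stretch $2j-1+\varepsilon$ in
$$\widetilde O\big(\mathcal{NQ}_k+k^{1/(2j)}\,\mathcal{NQ}_k^{\lfloor (j-1)/2\rfloor/j}\big)$$
rounds. The algorithm is deterministic if $j$ is odd or $k=n$, and randomized otherwise. For all pairs and stretch $3+\varepsilon$, this gives $\widetilde O(\mathcal{NQ}_n+n^{1/4})$ rounds. The previous bound was $\widetilde O(n^{1/4}\mathcal{NQ}_n^{1/2})$, for stretch $3$. For every constant stretch strictly between $3$ and $5$, the faster of our algorithm and flooding is optimal up to polylogarithmic factors, in the worst case over graphs of any given neighborhood quality.

## 1 Introduction

Many networks combine fast links between nearby devices with a slow shared infrastructure that reaches every device. The HYBRID model [AHK+20] describes such networks by a graph of unlimited local links together with a small global bandwidth per node. A node can borrow the global bandwidth of the nodes around it, so the cost of a task depends on how quickly neighborhoods grow.

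Chang, Hecht, Leitersdorf, and Schneider [CHLS24] made this dependence precise through the neighborhood quality $\mathcal{NQ}_k$. They broadcast $k$ messages in $\widetilde O(\mathcal{NQ}_k)$ rounds and proved that $\widetilde\Omega(\mathcal{NQ}_k)$ rounds are needed on every graph. Their algorithm is therefore *universally optimal* [GKP98] up to polylogarithmic factors. They also solved weighted all-pairs shortest paths (APSP) with stretch $O(\log n/\log\log n)$ in $\widetilde O(\mathcal{NQ}_n)$ rounds, and with constant stretch in more rounds.

Two questions remain. Must an algorithm that does not know the graph lose a growing factor against one designed for it? And how accurately can distances from $k$ sources be computed in about $\mathcal{NQ}_k$ rounds?

### 1.1 Our Contribution

**Information dissemination.** The answer to the first question is no, apart from a small additive term. Table 1 compares the bounds.

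| reference | rounds | model | notes |
|---|---|---|---|
| [CHLS24, Thm. 1] | $\mathcal{NQ}_k\cdot\operatorname{polylog}n$ | HYBRID$_0$ | deterministic |
| [CHLS24, Thm. 4] | $\ge\mathcal{NQ}_k/\operatorname{polylog}n$ | HYBRID | every graph |
| Theorem 1 | $O(\mathcal{NQ}_{k/\log n}+\log n/\log\log n)$ | HYBRID | deterministic |
| Theorem 1 | $O(\mathcal{NQ}_{k/\log n})+\operatorname{polylog}n$ | HYBRID$_0$ | deterministic |
| Theorem 2 | $\Omega(\mathcal{NQ}_{k/\log n})$ | HYBRID | every graph |

*Table 1: Broadcasting $k$ messages.*

**Shortest paths.** At the price of an additive $\varepsilon$ in the stretch, we improve the constant-stretch APSP bounds of [CHLS24] polynomially and make them deterministic. We also extend them to any $k$ sources, with a running time that depends on $n$ only through logarithms. See Table 2.

| reference | problem | stretch | rounds | randomness |
|---|---|---|---|---|
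| [CHLS24, Thm. 8] | APSP | $3$ | $n^{1/4}q^{1/2}$ | randomized |
| Theorem 3 | APSP | $3+\varepsilon$ | $q+n^{1/4}$ | deterministic |
| [CHLS24, Thm. 8] | APSP | $4\alpha-1$ | $q+n^{\frac1{3\alpha+1}}q^{\frac{2\alpha}{3\alpha+1}}$ | randomized |
| Theorem 3 | APSP | $4\alpha-1+\varepsilon$ | $q+n^{\frac1{4\alpha}}q^{\frac{\alpha-1}{2\alpha}}$ | deterministic |
| [CHLS24, Thm. 14] | $k$-SSP | $3+\varepsilon$ | $\sqrt k$ | randomized |
| Theorem 3 | $k$-SSP | $3+\varepsilon$ | $q+k^{1/4}$ | randomized |
| [CHLS24, Thm. 7] | APSP | $O(\frac{\log n}{\log\log n})$ | $q$ | deterministic |
| Corollary 2.1 | $k$-SSP | $O(1+\frac{\log k}{\log(q\log n)})$ | $q$ | deterministic |
| [CHLS24, Thm. 6] | unweighted APSP | $1+\varepsilon$ | $q$ | deterministic |
| Theorem 4 | unweighted $k$-SSP | $1+\varepsilon$ | $q$ | deterministic |

*Table 2: Shortest paths. Here $q=\mathcal{NQ}_k$, with $k=n$ for APSP, $\alpha\ge1$ is an integer, and $\varepsilon$ is constant. Polylogarithmic factors are omitted.*

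### 1.2 Notations

The graph $G=(V,E)$ is connected and undirected. It has $n$ nodes, hop diameter $D$, and positive integer edge weights polynomial in $n$. We write $d$ for weighted distance and $\operatorname{hop}$ for hop distance. The phrase "within $r$" refers to $d$ unless hops are mentioned. The set of nodes within $t$ hops of a node or set $U$ is $\mathcal B_t(U)$.

Logarithms are binary, $\gamma=\lceil\log n\rceil$, and a tilde hides factors polylogarithmic in $n$. For real $x>0$, the neighborhood quality is
$$\mathcal{NQ}_x=\min\big(\{t\in\mathbb Z_{\ge1} : t\,|\mathcal B_t(v)|\ge x\text{ for all }v\in V\}\cup\{D\}\big).$$

### 1.3 Models

Rounds are synchronous and local computation is free. In a round, a node may send arbitrary messages to its neighbors. It may also send and receive $O(\log n)$ *global* messages of $O(\log n)$ bits each. Initially it knows $n$, its identifier, the identifiers of its neighbors, and the weights of its edges. We assume that $n$ exceeds a suitable constant.

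In HYBRID, the identifiers are $1,\dots,n$. In HYBRID$_0$, they are distinct elements of $[n^c]$ for a constant integer $c$, and a node can address only identifiers it has learned.

Our lower bounds hold in HYBRID for every choice of the constants in the bandwidth. They concern algorithms that stop within a given number of rounds and succeed with probability at least $2/3$. If too many messages are addressed to a node, the lower bounds drop the excess by a fixed rule that depends only on these messages.

### 1.4 Problems

In *$k$-dissemination*, $k$ messages of $O(\log n)$ bits start at arbitrary nodes and must reach all nodes. In *$k$-summation*, each node holds a vector of $k$ nonnegative $O(\log n)$-bit integers, and all nodes must learn the sum of the vectors. We assume $1\le k\le\operatorname{poly}n$.

In *$k$-SSP with stretch $\sigma$*, there is an arbitrary set $S$ of $k$ sources. For each $u\in S$, every node $v$ must output the identifier of $u$ together with a value between $d(u,v)$ and $\sigma d(u,v)$. APSP is the case $k=n$.

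On every graph, weighted $k$-SSP with any polynomial stretch needs $\widetilde\Omega(\mathcal{NQ}_k)$ rounds in the worst case over weights, sources, and identifiers, even if the graph is known [CHLS24, Theorem 11]. The same holds for unweighted $k$-SSP in HYBRID$_0$ [CHLS24, Theorem 10]. In this sense, an $\widetilde O(\mathcal{NQ}_k)$-round algorithm is universally optimal.

### 1.5 Further Related Work

Our broadcast uses information dispersal [Rab89] and dispersers [Sip88]. Coding has long been used for gossip [DMC06], and dispersers also serve to form committees in Byzantine agreement [DPW26]. Universally optimal broadcast was recently studied in the CONGEST model [EGP26, UCB26].

Our distance estimates follow the alternating query procedure of Thorup and Zwick [TZ05], restricted to a set of sources as in [RTZ05]. Lemma 5.4 adapts the resampling procedure from their routing scheme [TZ01]. Distance sketches were built from distances to random sets in [DGNP10], and deterministic parallel oracles were constructed in [GGH+23]. We compute hitting sets by pairwise independence, as in [BRS94, GGH+23]. Recovering identifiers one bit at a time is familiar from heavy hitter algorithms [CM05].

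Section 7 is a deterministic variant of the scheduling of algorithms on skeleton graphs with helper sets [UY91, KS20, CHLS24]. Our shortest paths lower bound adapts a construction of Kuhn and Schneider [KS22], who attach long paths to a balanced bipartite graph of high girth.

### 1.6 Roadmap

Section 2 states the results and explains the ideas. Section 3 collects known tools. Sections 4 and 5 give the algorithms, and Section 6 gives the lower bounds. Section 7 proves two subroutines used in Section 5.

## 2 Technical Overview

### 2.1 Information Dissemination

**Theorem 1 (Broadcast).** *Both $k$-dissemination and $k$-summation can be solved deterministically in $O(\mathcal{NQ}_{k/\gamma}+\log n/\log\log n)$ rounds in HYBRID, and in $O(\mathcal{NQ}_{k/\gamma})+\operatorname{polylog}n$ rounds in HYBRID$_0$.*

**Theorem 2 (Broadcast lower bound).** *Fix any graph, with maximum degree $\deg(G)$, and any placement of $k$ messages, each consisting of a serial number and $\gamma$ further bits. Then $k$-dissemination needs*
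$$\Omega\Big(\mathcal{NQ}_{k/\gamma}+\frac{\log n}{\log(\deg(G)+\log n)}\Big)$$
*rounds, even if all nodes know the graph, the identifiers, and the placement.*

Thus the HYBRID algorithm is within a constant factor of the optimum whenever the optimum is at least $\log n/\log\log n$. On graphs of polylogarithmic degree, this holds for every $k$.

The algorithm of [CHLS24] partitions the graph into clusters and arranges them in a tree. It pays one logarithmic factor in the cluster radius and another for rebalancing at each level of the tree.

We form no clusters. Instead, we encode the messages into $2b$ blocks, any $b$ of which suffice for decoding. A fixed function of the identifiers assigns blocks to nodes so that *every* large enough set of nodes holds $b$ different blocks. In particular, every ball of radius $\mathcal{NQ}_{k/\gamma}$ does, however the balls overlap. To gather the messages before encoding, we run the transpose of the same linear scheme.

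### 2.2 Shortest Paths

**Theorem 3 (Weighted $k$-SSP).** *Let $j\ge2$ be an integer, let $0<\varepsilon\le1$, and put $q=\mathcal{NQ}_k$. Weighted $k$-SSP with stretch $2j-1+\varepsilon$ can be solved in HYBRID$_0$ in $\widetilde O(T/\varepsilon^3)$ rounds, where*
$$T=q+k^{1/(2j)}q^{\lfloor(j-1)/2\rfloor/j}.$$
*The hidden factors do not depend on $j$. The algorithm is deterministic if $j$ is odd or $k=n$. Otherwise it succeeds with high probability.*

**Corollary 2.1.** *Weighted $k$-SSP can be solved in the universally optimal time $\widetilde O(q)$, where $q=\mathcal{NQ}_k$, in the following cases.*

1. *With stretch $2j-1+\varepsilon$ for constant $\varepsilon$, if $j\ge 2$ and $q\ge k^{1/(2\lfloor j/2\rfloor+2)}$. Randomness is used as in Theorem 3.*
2. *With stretch $O(1+\log k/\log(q\log n))$, deterministically and on every graph.*

For example, APSP with stretch $3+\varepsilon$ is now universally optimal for $q\ge n^{1/4}$. The earlier bound reaches $\widetilde O(q)$ only at $q=\widetilde\Theta(\sqrt n)$.

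The proof exploits a difference between two costs. In $\widetilde O(T)$ rounds, every node can *find* about $T^2$ nearby members of a given set. In the same time, a source can *publish* only about $(T/q)^2$ words. The Thorup–Zwick query alternates between its two endpoints, so we let the levels of the hierarchy shrink by these two factors alternately. Long lists stay at the targets, and only short lists are broadcast.

Without weights, the stretch can be close to one for every $k$.

**Theorem 4 (Unweighted $k$-SSP).** *For $0<\varepsilon\le1$, unweighted $k$-SSP with stretch $1+\varepsilon$ can be solved deterministically in $\widetilde O(\mathcal{NQ}_k/\varepsilon^3)$ rounds in HYBRID$_0$.*

**Lower bounds.** Let $z_j(w,k)$ be the largest number of edges in a bipartite graph with sides of sizes $w$ and $k$ and no cycle of length at most $2j$.

**Theorem 5 (Weighted lower bound).** *Let $8\le k\le n$, $1\le q\le\sqrt k$, and $w=\lceil k/(8q^2)\rceil$. There is an $n$-node graph with $\mathcal{NQ}_k=\Theta(q)$ on which, for every integer $1\le j\le n$, weighted $k$-SSP with stretch $2j+1-1/n$ needs*
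$$\Omega\Big(\min\Big\{\frac{nq^2}{k},\ \frac1{\log n}\sqrt{\frac{z_j(w,k)}{w}}\Big\}\Big)$$
*rounds. This holds even if all nodes know the topology, the identifiers, and the sources.*

The first term is the cost of flooding.

**Corollary 2.2.** *For $n,k,q$ as above, consider weighted $k$-SSP in the worst case over $n$-node graphs with $\mathcal{NQ}_k=\Theta(q)$.*

1. *For constant stretch in $(3,5)$, the randomized complexity is $\widetilde\Theta(\min\{nq^2/k,\ q+k^{1/4}\})$.*
2. *For constant stretch below $3$, it is $\widetilde\Omega(\min\{nq^2/k,\sqrt k\})$.*
3. *Let $a\ge0$ be constant and $nq/k\ge\log^{a+1}n$. An algorithm with $q\log^a n$ rounds has stretch $\Omega(\log k/\log(q\log n))$, matching Corollary 2.1(2).*

For constant $j$, substituting the standard upper bound on $z_j$ [NV05] into $\sqrt{z_j(w,k)/w}$ gives $\Theta(T)$. Theorems 3 and 5, together with flooding, therefore match wherever that upper bound is attained. We do not claim that this happens in general for $j\ge3$. Also, unlike Theorem 2, Theorem 5 concerns a worst graph of the given neighborhood quality.

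## 3 Neighborhood Quality and Basic Tools

All algorithms in this section are deterministic and run in HYBRID$_0$.

**Fact 3.1** ([CHLS24, Lemmas 3.3, 3.6, 3.7]). *The value $\mathcal{NQ}_k$ can be computed in $\widetilde O(\mathcal{NQ}_k)$ rounds. We have $\mathcal{NQ}_k=O(\sqrt k)$, and $\mathcal{NQ}_{\alpha k}=O(\sqrt\alpha\,\mathcal{NQ}_k)$ for $\alpha\ge1$. If $k\le n$, then $D=O(n\,\mathcal{NQ}_k^2/k)$.*

**Fact 3.2** ([CHLS24, Lemma 4.3]). *In $\widetilde O(1)$ rounds one can build a virtual rooted tree on $V$, of constant degree and depth $O(\log n)$, in which neighbors know each other's identifiers.*

Hence one global sum or minimum takes $\widetilde O(1)$ rounds.

**Fact 3.3** ([CHLS24, Lemma 3.5]). *If $q=\mathcal{NQ}_k<D$, then in $\widetilde O(q)$ rounds one can partition $V$ into clusters of size at least $k/q$, such that any two nodes of a cluster are within $\widetilde O(q)$ hops in $G$.*

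**Fact 3.4** ([CHLS24, Theorem 13], based on [RGH+22]). *Single-source shortest paths (SSSP) with stretch $1+\delta$ can be solved in $\widetilde O(1/\delta^2)$ rounds.*

As usual, $n$ enters Fact 3.4 only as an upper bound on the number of nodes, with weights and identifiers polynomial in this bound.

**Fact 3.5** ([RG20], applied to the power graph $G^{2t}$). *For an integer $t\ge1$, in $\widetilde O(t)$ rounds one can partition $V$ into clusters colored with $O(\log n)$ colors. Any two nodes of a cluster are within $\widetilde O(t)$ hops, and distinct clusters of the same color are more than $2t$ hops apart.*

For a power of two $m\le\operatorname{poly}n$, there is a standard family of uniform, pairwise independent hash functions from $O(\log n)$-bit strings to $[m]$, with $O(\log n)$-bit seeds. We choose seeds by conditional expectations [Lub93].

**Lemma 3.6 (Choosing a seed).** *Suppose each node knows a polynomially bounded integer cost for every $O(\log n)$-bit seed. In $\widetilde O(1)$ rounds, the nodes can agree on a seed whose total cost is at most the average.*

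*Proof.* Fix the bits one at a time. For each value of the next bit, sum the costs over all nodes and all completions of the seed. Keep the value with the smaller sum. Each sum has $O(\log n)$ bits and is computed with Fact 3.2. ∎

## 4 Multi-Message Broadcast

### 4.1 Basic Tools

Fix an integer $1\le s\le n$ and put $b=\gamma s$. Each node has $(c+3)\gamma$ *ports*. We give each port a *label* in $[2b]$.

**Lemma 4.1 (Labels).** *There is a function $f:[n^c]\times[(c+3)\gamma]\to[2b]$ such that the ports of any $s$ identifiers carry at least $b$ distinct labels.*

*Proof.* Choose $f$ uniformly at random. Fix $s$ identifiers and $b$ labels. The probability that all $(c+3)b$ ports receive labels from the fixed set is $2^{-(c+3)b}$. There are at most $n^{cs}\le2^{cb}$ choices of identifiers and at most $2^{2b}$ choices of labels. The total failure probability is at most $2^{-b}<1$. ∎

Given $s$, all nodes find the lexicographically first such $f$ by local computation. Our algorithm will also appoint, for each label $\beta$, one node as the *gateway* of $\beta$.

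**Lemma 4.2 (Label trees).** *Suppose each node is the gateway of at most $2\gamma$ labels and knows which ones. One can build, for every label $\beta$, a virtual tree that is rooted at its gateway and contains all ports labeled $\beta$. Each node hosts tree vertices of total degree $O(\gamma)$ and knows the hosts of their neighbors.*

*In HYBRID, the depth is $O(\log n/\log\log n)$ and the construction takes $O(1)$ rounds. In HYBRID$_0$, the depth is $O(\log n)$ and the construction takes $\widetilde O(1)$ rounds.*

*Proof.* In HYBRID, every node knows the labels of all ports. For each label that occurs, take a tree of depth $O(\log n/\log\gamma)$ whose leaves are its ports and whose inner vertices have between $2$ and $\gamma$ children. Over all trees, the inner vertices have total degree $O(\gamma n)$, and each has degree at most $\gamma+1$. Assign each inner vertex in turn to a least loaded node. This gives every node total degree $O(\gamma)$ and needs no communication. Each gateway then sends one message to the root of its tree and becomes its parent. If a label does not occur, its tree is the gateway alone.

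In HYBRID$_0$, we first note that $O(\gamma)$ records per node can be sorted in $\widetilde O(1)$ rounds. The preorder of the tree from Fact 3.2 arranges the records in a linked list with known positions. By pointer jumping, the holder of position $i$ learns the holders of all positions $i\pm2^a$. Odd–even mergesort [Bat68] has $O(\log^2n)$ stages and compares only positions at such distances. Each step uses $O(1)$ messages per position.

Create a record for each port and gateway, carrying its address. Sort the records by label, with the gateway first within each label. Pointer jumping gives each record its rank $i\ge1$ within its label $\beta$. Replace it by two copies with keys $(\beta,i)$ and $(\beta,\lfloor i/2\rfloor)$, and sort again. At most three records share a key, and they are now consecutive. Their holders introduce rank $i$ to ranks $2i$ and $2i+1$. This arranges each label as a binary heap rooted at the gateway. ∎

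### 4.2 Solving $k$-Dissemination and $k$-Summation

*Proof of Theorem 1.* Let $h=O(\log n/\log\log n)$ in HYBRID and $h=O(\log n)$ in HYBRID$_0$. We use a control tree on $V$ of depth $h$. In HYBRID it is the $\gamma$-ary heap on the identifiers, and in HYBRID$_0$ it comes from Fact 3.2. Let $r$ be its root.

In $O(h)$ rounds, prefix sums on this tree count the messages and number them $1,\dots,k$. Each node writes its messages into the corresponding coordinates of an otherwise zero vector. It therefore suffices to solve $k$-summation.

**Finding the radius.** Let $Q=\mathcal{NQ}_{k/\gamma}$. The nodes flood their identifiers locally. After round $t$ they start computing $m_t=\min_v|\mathcal B_t(v)|$ on the control tree. These computations are pipelined, with one value per tree edge and round. The first $t$ with $tm_t\ge k/\gamma$ or $m_t=n$ is $Q$. The root announces it, so all nodes know $Q$ after $Q+O(h)$ rounds.

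If $m_Q=n$, flooding for $Q$ rounds solves the problem. Otherwise every ball of radius $Q$ has at least $s=\lceil k/(\gamma Q)\rceil$ nodes. Put $b=\gamma s$, so that $bQ\ge k$.

**Setting up.** By Lemma 4.1, each node $v$ can choose a set $I_v$ of $b$ labels and, for each of them, a port with that label in $\mathcal B_Q(v)$. The root $r$ chooses $s$ nodes of $\mathcal B_Q(r)$ and makes each the gateway of $2\gamma$ labels, covering all $2b$ labels. It informs them in $Q$ local rounds. We then apply Lemma 4.2.

Fix a prime $p\le\operatorname{poly}n$ that exceeds $2b$ and every possible coordinate of the sum. Pad the vector of $v$ with zeros and view it as a matrix $X_v\in\mathbb F_p^{b\times Q}$. The goal is to make $X=\sum_vX_v$ known to everyone. For $\beta\in[2b]$, let
$$g_\beta=(1,\beta,\dots,\beta^{b-1})^{\mathsf T}.$$
By the Vandermonde determinant, any $b$ of these columns form a basis of $\mathbb F_p^b$.

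**Gathering.** Each node $v$ computes the rows $y_{v,\beta}\in\mathbb F_p^{1\times Q}$ that satisfy
$$X_v=\sum_{\beta\in I_v}g_\beta\,y_{v,\beta}.$$
In $Q$ local rounds, it sends $y_{v,\beta}$ to its chosen port with label $\beta$. Each port adds up the rows it receives. It thus holds a single row, regardless of how many nodes chose it.

The rows are now summed toward the root of each label tree, with the $Q$ coordinates pipelined. This takes $Q+O(h)$ rounds. Each tree edge carries one field element per round, so each node handles $O(\gamma)$ global messages per round. The gateway of $\beta$ obtains
$$Y_\beta=\sum_{v:\,\beta\in I_v}y_{v,\beta}.$$
In $Q$ more local rounds, $r$ collects these rows and computes $\sum_\beta g_\beta Y_\beta=\sum_vX_v=X$.

**Dissemination.** The root sends the row $g_\beta^{\mathsf T}X$ to the gateway of $\beta$ in $Q$ local rounds. The row is pipelined down the label tree in $Q+O(h)$ rounds, and all ports then flood their rows for $Q$ rounds. Each node $v$ now knows $g_\beta^{\mathsf T}X$ for all $\beta\in I_v$, and these rows determine $X$.

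The total is $O(Q+h)$ rounds, plus $\widetilde O(1)$ rounds for building the trees in HYBRID$_0$. ∎

## 5 Shortest Paths

We may assume $\varepsilon\ge1/n$, since otherwise flooding is fast enough. Throughout, $1/\operatorname{poly}n\le\delta\le1$. The following two lemmas are deterministic, hold in HYBRID$_0$, and are proved in Section 7.

**Lemma 5.1 (Scheduling).** *Consider $O(n)$ virtual nodes. Each has a home in $V$ and a list of $h$ helpers within $R$ hops of its home. Suppose every node of $G$ appears $\widetilde O(1)$ times in these lists.*

*Consider $ht$ instances of SSSP on connected graphs over the virtual nodes, with polynomial positive integer weights, in which adjacent virtual nodes have homes within $R$ hops. The homes know their lists and their parts of the inputs. Then all instances can be solved with stretch $1+\delta$ in $\widetilde O((R+t)/\delta^2)$ rounds.*

**Lemma 5.2 (Distances to sets).** *Let $X_1,\dots,X_\ell\subseteq V$, where $\ell\le\operatorname{poly}n$ and each node knows which sets contain it. In $\widetilde O(\sqrt\ell/\delta^2)$ rounds, every node $v$ can learn, for every $i$, a value between $d(v,X_i)$ and $(1+\delta)d(v,X_i)$. Here $d(v,\emptyset)=\infty$.*

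### 5.1 $(1+\varepsilon)$-Approximate $k$-SSP in Unweighted Graphs

*Proof of Theorem 4.* Let $q=\mathcal{NQ}_k$ and $\delta=\varepsilon/11$. If $q=D$, flood. Otherwise apply Fact 3.3, and let $R_0=\widetilde O(q)$ be its bound on hop distances within a cluster. Let $c(v)$, the *leader* of $v$, be the node with the smallest identifier in its cluster. Broadcast $(u,c(u))$ for all sources $u$.

Put $x=\lceil R_0/\delta\rceil$ and $R=x+2R_0$. Form a graph $H$ on the leaders by joining any two within $R$ hops, with their hop distance as the weight. This graph is connected. Each leader takes $\lceil k/q\rceil$ helpers from its cluster. Lemma 5.1 with $t=q$ solves SSSP in $H$ from all the nodes $c(u)$ in $\widetilde O(q/\delta^3)$ rounds.

A node $v$ learns its exact distance to each source within $x$ hops by flooding. For any other source $u$, it obtains from its leader the estimate of $d_H(c(u),c(v))$ and adds $2R_0$. By the triangle inequality, the result is at least $d=d(u,v)$.

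For the upper bound, cut a shortest $u$–$v$ path into at most $2d/x$ pieces of at most $x$ hops each. Replacing their endpoints by leaders gives
$$d_H(c(u),c(v))\le d+4R_0d/x\le(1+4\delta)d.$$
The output is therefore at most $(1+\delta)(1+4\delta)d+2\delta d\le(1+\varepsilon)d$. ∎

### 5.2 Listing Nearby Members of a Set

Fix a sufficiently large $\kappa=\Theta(\log^2n)$.

**Lemma 5.3 (Detection).** *Let $A\subseteq V$, $r\ge0$, and $1\le\ell\le\operatorname{poly}n$. There is a deterministic $\widetilde O(\sqrt\ell/\delta^2)$-round procedure $\mathrm{Detect}(A,r,\ell)$ that selects $A'\subseteq A$ with $|A'|\le|A|/\ell$ and gives each node $v$ one of two outcomes.*

- *The node obtains a list of at most $\kappa\ell$ members of $A$. The list contains all members within $r$ of $v$, and only members within $(1+\delta)r$.*
- *The node is declared* crowded. *Then more than $\ell$ members of $A$, and at least one member of $A'$, lie within $(1+\delta)r$ of $v$.*

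*Proof.* Let identifiers have $B=O(\log n)$ bits, and let $m$ be the power of two in $(\kappa\ell/2,\kappa\ell]$. Put $\theta=(1+\delta)^{1/B}$ and $r_i=r\theta^{B-i}$. Then $r_0=(1+\delta)r$ and $r_B=r$.

We work in stages $i=1,\dots,B$. A node $v$ that is not yet crowded computes a set $P_i(v)$ of $i$-bit strings with two properties.

(a) Every member of $A$ within $r_i$ of $v$ has its $i$-bit prefix in $P_i(v)$.

(b) Every string in $P_i(v)$ is a prefix of a member within $r_{i-1}$ of $v$.

If $|P_i(v)|>m$, then $v$ becomes crowded. By (b), it has more than $m\ge\ell$ members within $r_0$. A node that never becomes crowded outputs $P_B(v)$. We start with $P_0(v)$ containing only the empty string, which satisfies (a).

**One stage.** The *candidates* of $v$ are the at most $2m$ one-bit extensions of the strings in $P_{i-1}(v)$. A function $\varphi:\{0,1\}^i\to[4m]$ *isolates* a candidate of $v$ if no other candidate of $v$ has the same value. A pairwise independent function does this with probability at least $1/2$.

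By Lemma 3.6, we can choose a function that isolates at least half of those node–candidate pairs that no earlier function isolated. After $O(\log n)$ choices, every pair is isolated by some function.

For each chosen $\varphi$ and each $y\in[4m]$, let $X_{\varphi,y}$ be the set of members of $A$ whose $i$-bit prefix has value $y$. Apply Lemma 5.2, with approximation factor $\theta$, to these $O(m\log n)$ sets. This takes $\widetilde O(\sqrt\ell/\delta^2)$ rounds. For each candidate $\pi$, node $v$ takes a function $\varphi$ that isolates it. It puts $\pi$ into $P_i(v)$ exactly when its estimate for $X_{\varphi,\varphi(\pi)}$ is at most $r_{i-1}$.

Property (a) holds because $\theta r_i=r_{i-1}$. For (b), suppose $v$ keeps $\pi$. Then some $a\in X_{\varphi,\varphi(\pi)}$ lies within $r_{i-1}$ of $v$. By (a) for the previous stage, the $i$-bit prefix of $a$ is a candidate of $v$. It has the same hash value as $\pi$, so it equals $\pi$.

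**Selecting $A'$.** Treat each stage $i$ separately. Every node that became crowded in this stage fixes $m$ of its strings. We sample $i$-bit strings and put into $A'$ all members of $A$ with a sampled prefix. Call a node *served* once one of its fixed strings is sampled. By (b), a served node has a member of $A'$ within $r_0$.

Suppose $N>0$ of these nodes are still unserved. Sample strings pairwise independently with probability $1/m$. Each unserved node becomes served with probability at least $1-\binom m2/m^2\ge1/2$. Let $Y$ count the members with a sampled prefix, and let $N'$ count the nodes that stay unserved. Then
$$\mathbf E\big[NmY+4|A|N'\big]\le3N|A|.$$
The expression is a sum of costs known to individual nodes. Lemma 3.6 therefore finds a sample with $Y\le3|A|/m$ and $N'\le3N/4$.

After $O(\log n)$ repetitions, all these nodes are served. Over all stages, $|A'|=O(|A|\log^2n/m)$, which is at most $|A|/\ell$ by the choice of $\kappa$. ∎

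For even $j$, the following lemma replaces the first level of the hierarchy.

**Lemma 5.4 (Covering the sources).** *Let $\Delta>0$ and $1\le\tau\le\operatorname{poly}n$. In $\widetilde O(\sqrt\tau/\delta^2)$ rounds, one can select $A_1\subseteq V$ with $|A_1|\le k/\tau$ and give each node $v$ a list $K(v)$ of sources within $(1+\delta)\Delta$ of $v$. For every source $u$ and node $v$ with $d(u,v)\le\Delta$,*
$$u\in K(v)\qquad\text{or}\qquad d(u,A_1)\le(1+\delta)^3\Delta.$$
*The procedure is deterministic if $k=n$, and succeeds with high probability otherwise.*

*Proof.* Put $\ell=2\kappa(\gamma+1)\tau$ and $r=(1+\delta)\Delta$. Start with $S'=S$, $U=V$, and $A_1=\emptyset$, and repeat the following phase.

1. Run $\mathrm{Detect}(S',\Delta,\ell)$. Each $v\in U$ that obtains a list stores it as $K(v)$ and leaves $U$. Stop if $U$ is empty.
2. Let $\mu=|U|\ell/(2k)$. Call a source *popular* if more than $\mu$ nodes of $U$ lie within $r$ of it. Find a set $Z$ of size at most $\kappa|U|/\mu=2\kappa k/\ell$ such that every popular source is within $(1+\delta)r$ of $Z$.
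3. Add $Z$ to $A_1$. Apply Lemma 5.2 to $Z$, and remove from $S'$ all sources whose estimate is at most $(1+\delta)^2r$.

Every removed source is within $(1+\delta)^3\Delta$ of $A_1$. When $v$ leaves $U$, its list contains every source within $\Delta$ that has not been removed. This proves the displayed property.

Step 3 removes all popular sources. Afterwards, at most $k\mu=|U|\ell/2$ pairs in $S'\times U$ are within $r$ of each other. A node that stays in $U$ in the next phase belongs to more than $\ell$ such pairs. Hence $|U|$ at least halves, and Step 2 runs at most $\gamma+1$ times. It follows that $|A_1|\le(\gamma+1)\cdot2\kappa k/\ell=k/\tau$.

It remains to implement Step 2.

- If $\mu\le\kappa$, take $Z=U$.
- If $\mu>\kappa$ and $k=n$, take the set selected by $\mathrm{Detect}(U,r,\mu/\kappa)$. Lists in this call have at most $\mu$ entries, so every popular source is crowded. The call is fast enough because $\mu\le\ell/2$.
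- Otherwise, sample each node of $U$ independently with probability $\kappa/(2\mu)$. A popular source has no sampled node within $r$ with probability at most $e^{-\kappa/2}$. Since $U$ contains a crowded node, we have $\ell<k$. The expected sample size $\kappa k/\ell$ is therefore at least $\kappa$, and a Chernoff bound gives the size guarantee with high probability. ∎

### 5.3 $(2j-1+\varepsilon)$-Approximate $k$-SSP in Weighted Graphs

*Proof of Theorem 3.* We may assume $j\le\log n+4$. For larger $j$, use an odd value in $(\log n,\log n+3]$, for which already $T=O(q)$.

Compute $q$ and broadcast the identifiers of the sources. Put
$$\nu=\lfloor(j-1)/2\rfloor,\qquad\tau=T^2,\qquad\lambda=(T/q)^2\ge1,\qquad\delta=\frac{\varepsilon}{16j^2}.$$
By the definition of $T$,
$$\tau^{j-\nu}\lambda^\nu=T^{2j}/q^{2\nu}\ge k.\tag{1}$$

We run a test for each scale $\Delta=1,(1+\delta),(1+\delta)^2,\dots$, until $\Delta$ exceeds a polynomial upper bound on all distances. In each test, every node *accepts* some of the sources.

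**The test.** There are levels $i=0,\dots,j-1$. Level $i$ is a *target level* if $j-1-i$ is even, and a *source level* otherwise. Let $\ell_i=\tau$ at target levels and $\ell_i=\lambda$ at source levels. Define $\rho_i=i(1+\delta)^{3i}\Delta$. These radii satisfy
$$(1+\delta)\big((1+\delta)\rho_i+\Delta\big)\le\rho_{i+1}.\tag{2}$$

If $j$ is odd, put $i_0=0$ and $A_0=S$. If $j$ is even, put $i_0=1$ and obtain $A_1$ from Lemma 5.4. In that case each node $v$ accepts all sources in $K(v)$.

For $i=i_0,\dots,j-1$, do the following.

1. Run $\mathrm{Detect}(A_i,\rho_i,3\ell_i)$. Each node $x$ with a nonempty list picks one entry as its *pivot* $p_i(x)$.
2. Run $\mathrm{Detect}(A_i,(1+\delta)\rho_i+\Delta,3\ell_i)$. Let $L_i(x)$ be the list of $x$, or the empty list if $x$ is crowded.
3. Let $A_{i+1}$ be the union of the two selected subsets.
4. At a target level, the sources broadcast their pivots, and $v$ accepts $u$ if $p_i(u)\in L_i(v)$. At a source level, the sources broadcast their lists, and $v$ accepts $u$ if $p_i(v)\in L_i(u)$.

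**The hierarchy ends.** Each executed level gives $|A_{i+1}|\le\frac23|A_i|/\ell_i$. If $j$ is odd, we start from $k$ nodes and execute $j-\nu$ target levels and $\nu$ source levels. If $j$ is even, we start from at most $k/\tau$ nodes and execute $j-\nu-1$ target levels and $\nu$ source levels. In both cases (1) gives $|A_j|<1$, so $A_j$ is empty.

**Accepted sources are close.** Suppose $v$ accepts $u$ at level $i$. The triangle inequality through the pivot gives
$$d(u,v)\le(1+\delta)\rho_i+(1+\delta)\big((1+\delta)\rho_i+\Delta\big)\le(2j-1)(1+\delta)^{3j}\Delta.\tag{3}$$
The final bound also holds for $u\in K(v)$.

**Close sources are accepted.** Suppose $d(u,v)\le\Delta$ but $v$ does not accept $u$. Let $x_i=u$ if $j-1-i$ is even, and $x_i=v$ otherwise. Step 4 then tests whether $p_i(x_i)\in L_i(x_{i+1})$. We show by induction that
$$d(x_i,A_i)\le\rho_i\qquad\text{for }i=i_0,\dots,j.$$
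For both parities of $j$ we have $x_{i_0}=u$. The base case follows from $u\in A_0$ or from Lemma 5.4.

Assume the claim for some $i<j$. If $x_i$ is crowded in Step 1, then by (2)
$$d(x_{i+1},A_{i+1})\le\Delta+(1+\delta)\rho_i\le\rho_{i+1}.$$
Otherwise its list is nonempty, and its pivot lies within $(1+\delta)\rho_i+\Delta$ of $x_{i+1}$. This pivot is missing from $L_i(x_{i+1})$, so $x_{i+1}$ is crowded in Step 2. Lemma 5.3 and (2) again give $d(x_{i+1},A_{i+1})\le\rho_{i+1}$.

For $i=j$, the claim contradicts $A_j=\emptyset$. Hence $v$ accepts $u$.

**Output.** For a source $u\ne v$, node $v$ takes the smallest scale $\Delta$ at which it accepts $u$ and outputs $(2j-1)(1+\delta)^{3j}\Delta$. For $u=v$ it outputs zero. By (3), the output is at least $d(u,v)$. Since $\Delta\le(1+\delta)d(u,v)$, the stretch is at most
$$(2j-1)(1+\delta)^{3j+1}\le(2j-1)(1+8j\delta)\le2j-1+\varepsilon.$$

**Round complexity.** Each use of Lemma 5.3 or 5.4 takes $\widetilde O(T/\delta^2)$ rounds. Step 4 broadcasts $\widetilde O(k\lambda)$ messages. By Theorem 1 and Fact 3.1, this takes $\widetilde O(\sqrt\lambda\,q)=\widetilde O(T)$ rounds. There are $O(\log n)$ levels and $O(\log n/\delta)$ scales, so the total is $\widetilde O(T/\varepsilon^3)$. ∎

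*Proof of Corollary 2.1.* Since $j-\nu=\lfloor j/2\rfloor+1$, the hypothesis of part 1 gives $T\le2q$. For part 2, let $j$ be the smallest odd integer that is at least $\max\{3,\log k/\log(q\log n)\}$. Then $k^{1/j}\le q\log n$ and $\nu/j<1/2$, so $T\le q+q\sqrt{\log n}$. ∎

## 6 Lower Bounds

### 6.1 Preliminaries

We use a counting form of the node communication argument from [KS22, CHLS24].

**Lemma 6.1.** *Fix a graph, its identifiers, and a set $U\subseteq V$. Consider $M$ inputs that agree on the initial knowledge of every node in $\mathcal B_t(U)$. Suppose no joint output of $U$ is correct for two of them. If a $t$-round algorithm succeeds on each with probability at least $2/3$, then*
$$\log M\le c_0\,t\,|\mathcal B_t(U)|\,\gamma^2+1,$$
*where $c_0$ depends only on the constants of the model.*

*Proof.* Fix the random bits so that the algorithm is correct on at least $2M/3$ of the inputs. Record all global messages received by nodes of $\mathcal B_t(U)$, with their senders and rounds. This transcript can be written with $c_0t|\mathcal B_t(U)|\gamma^2$ bits.

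All neighbors of a node in $\mathcal B_{t-i}(U)$ lie in $\mathcal B_{t-i+1}(U)$. By induction on $i$, the transcript therefore determines the states of all nodes in $\mathcal B_{t-i}(U)$ after round $i$. In particular, it determines the output of $U$. Hence the correctly solved inputs have distinct transcripts. ∎

### 6.2 Universal Lower Bound for Information Dissemination

*Proof of Theorem 2.* Suppose an algorithm takes $t$ rounds. Clearly $t\ge1$. We prove the two terms separately.

Let $Q=\mathcal{NQ}_{k/\gamma}$. We may assume $t\le Q/8$. By the minimality of $Q$, some node $v$ satisfies
$$|\mathcal B_{Q-1}(v)|<\frac{k}{\gamma(Q-1)}.$$
Some node is at least $D/2\ge Q/2\ge2t+1$ hops from $v$. So there is a node $v'$ exactly $2t+1$ hops from $v$. The balls $\mathcal B_t(v)$ and $\mathcal B_t(v')$ are disjoint, and both lie in $\mathcal B_{Q-1}(v)$.

One of these balls has at least $k/2$ messages outside it. Vary the $\gamma$ free bits of those messages, and apply Lemma 6.1 to the center of the ball. We obtain
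$$\frac{k\gamma}2\le\frac{c_0\,t\,k\gamma}{Q-1}+1,$$
so $t=\Omega(Q)$.

For the second term, take two inputs that differ in one message. Fix random bits for which both executions are correct. Initially, the states in the two executions differ at one node. A further node can come to differ only if it is adjacent to a differing node, or is addressed by one in either execution. The number of differing nodes thus grows by a factor $O(\deg(G)+\log n)$ per round. At the end, all $n$ nodes must differ. ∎

### 6.3 Lower Bounds for Shortest Paths

*Proof of Theorem 5.* Put $m=\lceil k/4\rceil$ and $L=\lfloor(n-m)/w\rfloor$. We have $w\le k/4$, $w=\Theta(k/q^2)$, and $m\le3k/8$. Hence $L\ge3n/(8w)$ and $L\ge2$.

**The graph.** Take layers $V_1,\dots,V_L$ of $w$ nodes each. The remaining nodes, at least $m$ of them, form $V_0$. Join consecutive layers completely. The diameter is $L$.

For $2\le t\le L$, every ball of radius $t$ has at least $tw$ nodes. For $1\le t<L$, a ball centered in $V_L$ has at most $2tw$ nodes. Since $L=\Omega(k/w)$, it follows that $\mathcal{NQ}_k=\Theta(\sqrt{k/w})=\Theta(q)$.

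Take an extremal graph for $z=z_j(w,k)$, and keep the $m$ vertices of largest degree on its side of size $k$. The remaining edge set $F$ has size at least $z/4$. Embed it between $V_1$ and $m$ nodes of $V_0$. Let the sources be any $k$ nodes that include these $m$ nodes.

**The weights.** Fix $w$ disjoint paths, each containing one node from each of $V_1,\dots,V_L$. Put $K=(2j+1)n^2$. Each subset $F'\subseteq F$ defines an input:

- edges of the fixed paths have weight $1$;
- edges of $F'$ have weight $K$;
- all other edges have weight $(2j+1)K$.

Let $e=\{a,u\}\in F$ with $a\in V_1$, and let $a^*\in V_L$ be the other end of the fixed path through $a$. If $e\in F'$, then $d(a^*,u)\le K+n$.

Suppose $e\notin F'$. Contracting the fixed paths turns any $a^*$–$u$ path without an edge of the third kind into an $a$–$u$ walk in $F\setminus\{e\}$. Since $F$ is bipartite and has no cycle of length at most $2j$, this walk has at least $2j+1$ edges. So $d(a^*,u)\ge(2j+1)K$.

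We have $(2j+1-1/n)(K+n)<(2j+1)K$. Hence correct outputs at $V_L$ determine $F'$.

**Counting.** Suppose an algorithm takes $t$ rounds. If $t\ge L-1$, then $t=\Omega(nq^2/k)$. Otherwise $\mathcal B_t(V_L)$ avoids $V_0\cup V_1$, so its initial knowledge does not depend on $F'$. Lemma 6.1 gives
$$z/4\le c_0\,t(t+1)\,w\gamma^2+1.$$
A star shows that $z\ge k\ge8$. Therefore $t=\Omega(\sqrt{z/w}/\log n)$. ∎

*Proof of Corollary 2.2.* For part 1, choose a prime $p\in(\sqrt k/2,\sqrt k]$. The incidence graph between the points of $\mathbb F_p^2$ and $\min\{w,p^2\}$ of its lines has no 4-cycle. Thus $z_2(w,k)=\Omega(w\sqrt k)$. Together with $z_2(w,k)\ge k$, this gives $\sqrt{z_2/w}=\Omega(q+k^{1/4})$. The matching upper bound is the faster of Theorem 3 with $j=2$ and flooding, which takes $O(nq^2/k)$ rounds by Fact 3.1.

Part 2 follows from $z_1(w,k)=wk$.

For part 3, keep each edge of $K_{w,k}$ independently with probability $\pi=\frac12(wk)^{-(j-1)/(2j-1)}$. For $2\le i\le j$, the expected number of $2i$-cycles is at most $(wk)^i\pi^{2i}\le2^{-(2i-1)}wk\pi$. Deleting one edge from each such cycle gives
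$$z_j(w,k)\ge\tfrac56wk\pi\ge\tfrac13\,w\,k^{1/(2j-1)},$$
where the last step uses $w\le k$.

Given an algorithm with stretch $\sigma\le n$, apply Theorem 5 with $j=\lceil\sigma/2\rceil$. By assumption, $nq^2/k$ exceeds the running time by a factor of at least $\log n$. Hence $k^{1/(4j-2)}=O(q\log^{a+1}n)$, and the claim follows by taking logarithms. ∎

## 7 Distances to Many Sets

### 7.1 Parallel Scheduling

*Proof of Lemma 5.1.* Split the instances into $h$ groups of $t$. In group $a$, each virtual node is simulated by its $a$-th helper.

Every node of $G$ numbers its $\widetilde O(1)$ appearances in the helper lists. We call these numbers *slots*. In group $a$, the identifier of a virtual node is the identifier of its $a$-th helper together with the slot. Knowing a virtual identifier therefore suffices to address the node that simulates it. In $O(R)$ local rounds, the helpers learn their inputs and the virtual identifiers of their neighbors.

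Run Fact 3.4 on all instances. In one simulated round, all local messages are delivered by flooding for $3R$ rounds. For the global messages, spend one real round on each triple consisting of an index in $[t]$, a sending slot, and a receiving slot. All groups act simultaneously. In such a round, a real node sends for at most one virtual node in one instance, and likewise receives for at most one. The global capacity is thus respected.

Each of the $\widetilde O(1/\delta^2)$ simulated rounds costs $\widetilde O(R+t)$ real rounds. At the end, the helpers return the results to the homes locally. ∎

### 7.2 Computing the Distances

*Proof of Lemma 5.2.* Put $t=\lceil\sqrt\ell\rceil$. By Theorem 1 and Fact 3.1, all nodes can learn the sizes of the sets in $\widetilde O(t)$ rounds. So we may assume that no set is empty.

Apply Fact 3.5. Let $R_0=\widetilde O(t)$ be its bound on hop distances within a cluster, and put $R=R_0+2t$. The nodes check whether $D\le R$ by flooding and one global minimum. If so, flooding solves the problem. Assume $D>R$.

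**Portals.** For a cluster $C$ and $1\le i\le t$, consider the layer of nodes exactly $i$ hops from $C$. All these layers are nonempty because $D>R$. Call the nodes of a smallest layer the *portals* of $C$.

There are at most $|\mathcal B_t(C)|/t$ such portals, so each can be given its own $t$ helpers in $\mathcal B_t(C)$. The sets $\mathcal B_t(C)$ of one color are disjoint. Hence each node is a helper $O(\log n)$ times. A portal of several clusters keeps just one of its lists. All of this takes $O(R)$ local rounds.

If $v\in C$, then $\mathcal B_t(C)\subseteq\mathcal B_R(v)$. A path from $v$ cannot leave $\mathcal B_t(C)$ without crossing every layer. This gives the following property.

> $(\ast)$ Every path starting at a node $v$ either stays in $\mathcal B_R(v)$, or has a nonempty initial segment in $\mathcal B_R(v)$ that ends at a portal.

Let $d_v(\cdot)$ denote distance from $v$ in the subgraph induced by $\mathcal B_R(v)$. Form a graph $H$ on the portals by joining $z$ and $z'$ whenever they are within $R$ hops, with weight $\min\{d_z(z'),d_{z'}(z)\}$. For every nonempty set $X$, portal $z$, and node $v$, we have
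$$d(z,X)=\min_{z'}\big(d_H(z,z')+d_{z'}(X)\big),\tag{4}$$
$$d(v,X)=\min\Big\{d_v(X),\ \min_{z'}\big(d_v(z')+d(z',X)\big)\Big\},\tag{5}$$
where $z'$ ranges over the portals. Indeed, every finite term on the right is the length of a walk to $X$. Conversely, cutting a shortest path with $(\ast)$ once gives (5), and cutting it repeatedly gives (4). Taking $X$ to be a single portal in (4) shows that $H$ is connected.

**Reduction to one source.** Put $M=\lceil4n/\delta\rceil$. For each given set $X$, build a graph $H_X$ as follows.

- Take $H$ with all weights multiplied by $M$.
- Add a second copy of $H$, on nodes $\bar z$, in which all weights are $1$.
- Join $z$ to $\bar z$ with weight $Md_z(X)+1$ whenever $d_z(X)$ is finite.

The copy $\bar z$ has the same home and helpers as $z$. The source is the copy of the portal with the smallest identifier. By (4), $H_X$ is connected, and the distance from the source to a portal $z$ lies between $Md(z,X)$ and $Md(z,X)+n$. For the lower bound, consider the last edge of a path that joins the two copies.

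Lemma 5.1 with $h=t$ solves all these instances with stretch $1+\delta/3$ in $\widetilde O(t/\delta^2)$ rounds. Each portal divides its estimate by $M$ and rounds down. The result is at least the integer $d(z,X)$, and it is zero if $d(z,X)=0$. Otherwise it is at most
$$(1+\delta/3)(1+\delta/4)\,d(z,X)\le(1+\delta)\,d(z,X).$$
Finally, the portals flood their results for $R$ rounds, and every node evaluates (5) with these estimates. ∎
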